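# A Short Proof of the Lawler–Labetoulle Bound on Preemptions for Unrelated Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given that $n$ independent jobs, all available at time zero, have a minimum-makespan schedule on $m$ unrelated processors with at most $3m(m-1)$ preemptions. For every $m$, this implies the bound $4m^2-5m+2$ of Lawler and Labetoulle. The proof uses an exchange along an alternating path and elementary linear algebra. It requires neither open shop theory nor the Birkhoff–von Neumann theorem. The same exchange also shows that the linear programming formulation of Lawler and Labetoulle is exact.

## 1. Introduction

The question considered in this paper is how many interruptions are needed to schedule independent jobs optimally on unrelated parallel processors.

There are processors $i=1,\dots,m$ and jobs $j=1,\dots,n$, all available at time zero. At any moment each processor handles at most one job, and each job occupies at most one processor. A job may be interrupted, or moved to another processor, free of charge. Positive numbers $p_{ij}$ are given, and a unit of time on processor $i$ accomplishes the fraction $1/p_{ij}$ of job $j$.

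A schedule is *feasible* if it completes every job. It is *optimal* if it also minimizes the makespan $C_{\max}$, the largest of the completion times $C_j$. An *active period* is a maximal interval during which one processor works continuously on one job. As in [6], the number of *preemptions* is the number of active periods minus $n$.

For identical processors $m-1$ preemptions suffice [7], for uniform processors $2(m-1)$ suffice [3], and for two unrelated processors two suffice [1]. Lawler and Labetoulle [6] proved the general bound $4m^2-5m+2$, and the survey [4] reports a bound of about $7m^2/2$ for their method. We shall prove the bound $3m(m-1)$.

The proof in [6] begins with a linear program whose solution is a matrix of processing times, and most of the effort goes into turning that matrix into a schedule. This is the open shop problem of Gonzalez and Sahni [2]. One repeatedly finds a matching that covers all tight rows and columns, by applying the Birkhoff–von Neumann theorem to an enlarged matrix. One must then choose a step length subject to several conditions and count two kinds of iterations. The recent account in [11] uses the same construction.

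Here we begin with an optimal schedule, so no such construction is needed. The main step, Lemma 3, compares the assignment in force at one moment with those in force at other moments. It shows directly that at most $2m$ jobs need more than one processor. The problem then reduces to one with at most $3m$ jobs, for which $3m$ assignments suffice.

Several ingredients are borrowed. The ideas of passing to a vertex and of merging the jobs confined to one processor are from [6]. Linear programs with a variable for each assignment are standard in preemptive scheduling; see, e.g., [10]. The exchange along an alternating path is the one König used to color the edges of bipartite graphs [5]. The contribution here is the direct proof of Lemma 3 and the resulting short route to the bound.

The proof of the bound occupies Sections 2–4. The last two sections are not needed for it. Section 5 recovers the exactness of the linear program of [6] and, for rational data, a polynomial-time construction. Section 6 treats more general objective functions.

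## 2. Linear Programming Formulation by Assignments

An *assignment* is an $m\times n$ matrix of zeros and ones with at most one 1 in each row and each column. We also regard it as a matching between processors and jobs. A schedule is a finite sequence of *slices*, intervals of positive length during each of which one assignment is in force.

If assignment $A$ is used for total time $y_A$, the schedule has *length* $\sum_A y_A$ and *matrix* $T=\sum_A y_AA$. Thus $t_{ij}$ is the time that processor $i$ spends on job $j$. Define a linear map $w$ from $m\times n$ matrices to $\mathbb R^n$ by

$$w(T)_j=\sum_i t_{ij}/p_{ij}.$$

A schedule is feasible exactly when $w(T)=\mathbf 1$, the vector of ones. Any nonnegative numbers $y_A$ give a schedule, by running the assignments in any order. Hence the optimal schedules are described by the linear program

$$\text{minimize }\sum_A y_A\quad\text{subject to}\quad\sum_A y_A\,w(A)=\mathbf 1,\qquad y\ge0. \tag{2.1}$$

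Its optimal solutions form a nonempty bounded polyhedron. The matrices of optimal schedules, being a linear image of this set, therefore form a nonempty polytope $Q$.

We use the standard fact about basic solutions [9]. Suppose a linear objective is bounded below on the nonnegative solutions of $k$ linear equations. Then any such solution can be replaced by one that is no worse and whose positive variables have linearly independent columns. In particular, at most $k$ variables are positive. Since (2.1) has $n$ equations, we obtain the following.

**Lemma 1.** *A feasible schedule for $n$ jobs can be replaced by one that is no longer and has at most $n$ slices, and hence at most $mn$ active periods.*

The lemma also holds if some jobs are barred from some processors. We simply omit the barred assignments from (2.1).

## 3. An Exchange Between Two Assignments

Suppose that $A$ gives three processors the jobs $(1,2,3)$ and that $B$ gives them the jobs $(4,1,5)$. Job 4 can be transferred from $B$ to $A$ by changing these assignments to $(4,1,3)$ and $(1,2,5)$. Their sum is unchanged, and job 5, which is also absent from $A$, is undisturbed. Such a transfer is always possible.

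**Lemma 2.** *Let $A$ and $B$ be assignments such that $B$ contains the pair $(i,j)$ and $A$ leaves job $j$ unassigned. There is a matrix $D$ such that*

*(a) $A+D$ and $B-D$ are assignments;*

*(b) in the columns of the jobs unassigned by $A$, the only nonzero entry of $D$ is $d_{ij}=1$;*

*(c) $D$ is zero in the rows of the processors idle in $B$.*

*Proof.* Draw the edges of both matchings, drawing common edges twice. Every vertex has degree at most two, and $j$ has degree one. So the component of $j$ is an alternating path beginning with the edge $(i,j)$. Let $D$ be $+1$ on its $B$-edges, $-1$ on its $A$-edges, and zero elsewhere.

Interchanging the two matchings on a whole component leaves two matchings, which gives (a). Followed from $j$, the path enters each later job by an $A$-edge and each processor by a $B$-edge, which gives (b) and (c). Q.E.D.

## 4. The Bound on the Number of Preemptions

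Call a job *split* if more than one processor works on it.

**Lemma 3.** *An optimal schedule whose matrix $T$ is a vertex of $Q$ has at most $2m$ split jobs.*

*Proof.* Fix an assignment $A$ used by the schedule, and call a job *outside* if $A$ leaves it unassigned. Let $E$ be the set of pairs $(i,j)$ with $j$ outside and $t_{ij}>0$. We claim that $|E|\le n$.

For each $e\in E$, choose an assignment $B_e$ that is used by the schedule and contains $e$. Let $D_e$ be given by Lemma 2 for $A$, $B_e$ and $e$. Replacing $A$ by $A+D_e$ for a short time $\varepsilon$ adds $\varepsilon D_e$ to $T$. Replacing $B_e$ by $B_e-D_e$ for that time subtracts $\varepsilon D_e$. Such replacements can be made in disjoint time intervals. So for all sufficiently small real numbers $z_e$, of either sign, the matrices

$$T\pm Z,\qquad\text{where } Z=\sum_{e\in E}z_eD_e,$$

belong to schedules of the same length as the given one.

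If $|E|>n$, the vectors $w(D_e)\in\mathbb R^n$ are linearly dependent. We can then choose the $z_e$ small and not all zero, with $w(Z)=0$. Both new schedules are feasible, so $T\pm Z\in Q$. But by Lemma 2(b) the entry of $Z$ in position $e$ is $z_e$, so $Z\ne0$. This is impossible because $T$ is a vertex, and the claim follows.

There are at least $n-m$ outside jobs. Each contributes at least one pair to $E$, and each split one contributes at least two. Hence at most $m$ outside jobs are split. At most $m$ jobs are not outside. Q.E.D.

Now take an optimal schedule whose matrix is a vertex of $Q$. For each processor $i$ that has unsplit jobs, merge them into one *composite* job. The composite job can run only on processor $i$, and its processing time is the sum of the $p_{ij}$ of its members. The new problem has $k\le 2m+m$ jobs, and our schedule is feasible for it. By Lemma 1, it has a feasible schedule that is no longer and has at most $mk$ active periods.

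In that schedule, process the members of each composite job one after another during its active periods. A composite job with $q$ members requires $q-1$ cuts, each adding at most one active period. There are $n-k$ cuts in all. The result is an optimal schedule for the original jobs, and its number of preemptions is at most

$$mk+(n-k)-n=(m-1)k\le 3m(m-1).$$

This proves the main theorem.

**Theorem 4.** *For any $n$ independent jobs available at time zero on $m$ unrelated processors, there is a schedule of minimum makespan with at most $3m(m-1)$ preemptions.*

Since

$$4m^2-5m+2=3m(m-1)+(m-1)^2+1,$$

the bound of [6] follows for every $m\ge1$. Theorem 4 is not tight for $m=2$, and we make no claim that quadratic growth is necessary.

## 5. Construction of a Schedule from a Matrix

The formulation in [6] has only $mn+1$ variables:

$$\text{minimize } C\quad\text{subject to}\quad w(T)=\mathbf 1,\quad \sum_i t_{ij}\le C\ \text{ for all } j,\quad \sum_j t_{ij}\le C\ \text{ for all } i,\quad T\ge0. \tag{5.1}$$

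The matrix and length of any feasible schedule satisfy these constraints. The converse follows from the open shop theorem of [2], which we prove by König's argument, using Lemma 2.

**Theorem 5.** *If $T$ is nonnegative and all its row and column sums are at most $C$, then $T$ is the matrix of a schedule of length $C$.*

*Proof.* Begin with an idle schedule of length $C$ and insert the entries of $T$ one at a time. Suppose an amount $\tau>0$ of the current entry $t_{ij}$ remains to be inserted. By the bounds on the row and column sums, processor $i$ is free in some slice, and job $j$ is free in some slice.

If both are free in one slice, add the pair $(i,j)$ to it for time $\tau$ or for the whole slice, whichever is shorter.

Otherwise, take a slice with assignment $A$ in which $j$ is free, and one with assignment $B$ in which $i$ is free. Then $i$ is busy in $A$, and $B$ contains a pair $(h,j)$ with $h\ne i$. Apply Lemma 2 to this pair. By (b) and (c), both $i$ and $j$ are free in $B-D$, and both are busy in $A+D$. Let $\delta$ be the least of $\tau$ and the two slice lengths. For time $\delta$, replace $A$ by $A+D$, and replace $B$ by $B-D$ with the pair $(i,j)$ added. This raises the entry $(i,j)$ by $\delta$ and changes no other entry.

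In either case, both $i$ and $j$ are busy in the newly created slices. Each step therefore either finishes the entry or reduces the number of slices in which $i$ or $j$ is free, so the insertion terminates. Q.E.D.

Thus (5.1) is exact, and its optimal matrices are precisely the members of $Q$.

For rational $p_{ij}$, the schedule of Theorem 4 can now be found in polynomial time. We use two standard facts about rational linear programs [9]. An optimal vertex, when one exists, can be found in polynomial time. Also, a given solution can be reduced to a basic one, as in Section 2, in polynomial time using only the columns of its positive variables.

Find an optimal vertex $(T,C)$ of (5.1), so that $T$ is a vertex of $Q$, and apply the construction above. After each entry is inserted, pass to a basic solution of

$$\sum_A y_AA=T',\qquad \sum_A y_A=C,\qquad y\ge 0,$$

where $T'$ consists of the entries inserted so far. This leaves at most $mn+1$ slices, whose lengths have polynomial size by Cramer's rule. The next entry then takes at most $mn+1$ steps, in which lengths are only compared and subtracted. Finally, merge the unsplit jobs, pass to a basic solution of (2.1) for the merged problem, and separate the jobs again as in Section 4.

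## 6. A Bound for General Objective Functions

Lawler and Labetoulle also give a bound of $O(m^2n)$ preemptions for objectives of the form

$$f(C_1,\dots,C_n)+\sum_{i,j}c_{ij}t_{ij}, \tag{6.1}$$

where $f$ is nondecreasing in each argument and the $c_{ij}$ are real. Maximum lateness is an example. Here the standard argument of Section 2 suffices by itself; see [8] for related uses of basic solutions in shop scheduling.

Take any feasible schedule, and number the jobs so that $0=C_0\le C_1\le\dots\le C_n$. For $k=1,\dots,n$ and each assignment $A$ involving only jobs $k,\dots,n$, let $y_{kA}$ be the time for which $A$ is used in $[C_{k-1},C_k]$. These nonnegative numbers satisfy the $2n$ equations

$$\sum_A y_{kA}=C_k-C_{k-1}\quad(k=1,\dots,n),\qquad \sum_{k,A}y_{kA}\,w(A)=\mathbf 1 .$$

Hold the $C_k$ fixed. The nonnegative solutions form a bounded set, and the second term of (6.1) is linear in $y$. So there is a solution with at most $2n$ positive variables for which that term is no larger. Running its slices in order of $k$ completes each job $j$ by time $C_j$, with at most $2mn$ active periods. We have proved the following.

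**Theorem 6.** *If $f$ is nondecreasing, any feasible schedule can be replaced by one with at most $(2m-1)n$ preemptions without increasing (6.1). In particular, if the minimum of (6.1) is attained, it is attained by such a schedule.*

## References

1. T. Gonzalez, E. L. Lawler and S. Sahni, "Optimal Preemptive Scheduling of Two Unrelated Processors," *ORSA J. Computing* 2 (1990), 219–224.
2. T. Gonzalez and S. Sahni, "Open Shop Scheduling to Minimize Finish Time," *J. ACM* 23 (1976), 665–679.
3. T. Gonzalez and S. Sahni, "Preemptive Scheduling of Uniform Processor Systems," *J. ACM* 25 (1978), 92–101.
4. R. L. Graham, E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, "Optimization and Approximation in Deterministic Sequencing and Scheduling: A Survey," *Ann. Discrete Math.* 5 (1979), 287–326.
5. D. König, "Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre," *Math. Ann.* 77 (1916), 453–465.
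6. E. L. Lawler and J. Labetoulle, "On Preemptive Scheduling of Unrelated Parallel Processors by Linear Programming," *J. ACM* 25 (1978), 612–619.
7. R. McNaughton, "Scheduling with Deadlines and Loss Functions," *Management Sci.* 6 (1959), 1–12.
8. Ph. Baptiste, J. Carlier, A. Kononov, M. Queyranne, S. Sevastyanov and M. Sviridenko, "Properties of Optimal Schedules in Preemptive Shop Scheduling," *Discrete Appl. Math.* 159 (2011), 272–280.
9. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
10. R. Słowiński, "Two Approaches to Problems of Resource Allocation among Project Activities: A Comparative Study," *J. Oper. Res. Soc.* 31 (1980), 711–723.
11. N. Vakhania, "On Preemptive Scheduling of Unrelated Machines Using Linear Programming," arXiv:2205.02351 (2022).
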